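# COMPLEXITY OF THE MAXIMUM ENTROPY SOLUTION OF THE MARGINAL PROBLEM

Claude

*Autonomous unpublished manuscript*

Given all two-dimensional marginals of binary variables, deciding whether a conditional probability of their maximum entropy extension is close to 0 or close to 1 is shown to be complete for $\mathrm P^{\#\mathrm P}$. This holds for tables with a bounded number of digits and for conditioning on three variables; the conditioning event has exponentially small probability. For marginals covered by a decomposable system of sets of bounded size, the problem is P-complete once the bound is large enough. The upper bounds come from an algorithm that computes the probabilities of the extension with prescribed relative accuracy, however small they are. It runs in polynomial time with a counting oracle, or without one in time polynomial in the size of a decomposable representation.

## 1. INTRODUCTION

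A probabilistic expert system is often specified by low-dimensional distributions. These are integrated into the joint distribution that has the largest entropy among those with the given marginals, and the system is then asked for conditional probabilities. For binary variables and two-dimensional marginals, finding the parameters of this distribution is known as the inverse Ising problem.

Jiroušek [9] proved that this distribution, like every iterate of the Iterative Proportional Fitting Procedure, is decomposable with respect to any cover of the marginals having the running intersection property. This bounds the memory needed. He doubted that the time could be reduced further, and noted that nothing is gained when all two-dimensional marginals are given. The present paper determines the complexity of answering queries both in that case and in the case of a small cover.

Solvability of the marginal problem is NP-complete [15], and NP-hardness results are known for maximum entropy inference [11] and for approximating the parameters [2], [13]. The closest work is that of Roughgarden and Kearns [18] and Singh and Vishnoi [20], continued in [22]. It relates entropy maximization to counting in both directions: exponentially accurate maximization corresponds to exact counting, and approximate maximization to approximate counting. For small covers, convex programming gives polynomial algorithms with absolute accuracy [16]. Absolute accuracy, however, does not control the parameters, or probabilities conditioned on rare evidence. For these we prove three results.

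First, one crude answer of the expert system is as hard as an entire polynomial computation that makes adaptive calls to *exact* counting (Theorem 1). The hard instances have binary variables, tables with a bounded number of digits, and exponentially unlikely evidence on three variables. They can be placed on every graph whose treewidth exceeds a suitable polynomial in the length of the input. In contrast, approximate conditional probabilities of a product of explicitly given rational tables can be computed within the polynomial hierarchy, however rare the evidence [21]. By Toda's theorem [24], this is impossible for given marginals unless the hierarchy collapses. The same hardness holds for finding the parameters of a strictly positive Ising distribution of $N$ variables to accuracy $N^{-2}$, from tables with polynomially many digits (Corollary 2).

Second, the problem remains P-hard when the sets of the cover have bounded size (Theorem 2). Even then it cannot be solved in polylogarithmic working memory, unless every problem in P can.

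Third, both bounds are attained (Theorem 3). The logarithms of the positive probabilities can be approximated in polynomial time with a counting oracle, or in time polynomial in the size of a given cover. The tables must be rational, but no positivity assumption is needed.

Two obstacles must be overcome in the lower bounds. Marginal constraints act on each other in both directions, whereas a computation proceeds in one; this is dealt with in Sections 3 and 4. Moreover, a logical relation can be imposed only by prescribing its whole table, which would normally reveal the result of the computation. Section 5 conceals the result by secret sharing [1], an idea related to the use of simulatable codes for the quantum marginal problem in [3].

## 2. MARGINAL PROBLEM AND QUERIES

Let $X_1,\dots,X_N$ take values in finite sets $\mathbf X_1,\dots,\mathbf X_N$, each with at least two elements. Elements of the product $\mathbf X$ of these sets are called *cells*. The input is a system $\theta=\{P_{S_1},\dots,P_{S_K}\}$ of distributions given as full tables of rational numbers, with every variable in some $S_k$. Let $\Pi_\theta$ be the set of distributions having these marginals. If it is nonempty, $\theta$ is *solvable*, and $P_\theta$ denotes the member with the largest entropy $H$. Logarithms are natural, and $I(P\|Q)$ is the $I$-divergence.

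A *cover* is a sequence $\zeta=(R_1,\dots,R_J)$ of sets of variables with two properties: every $S_k$ lies in some $R_j$, and for $j\ge2$ the set $Z_j=R_j\cap(R_1\cup\dots\cup R_{j-1})$ lies in an earlier $R_i$. Joining each $j$ to such an $i$ gives a junction tree. The size of the cover is
$$\|\zeta\|=\sum_j\ \prod_{X_i\in R_j}|\mathbf X_i| .$$

A function of a cell $x$ is *additive* if it is a sum of functions of the restrictions $x_{S_k}$.

**Lemma 1.** Let $\Omega$ be the union of the supports of the members of $\Pi_\theta$. A distribution $P\in\Pi_\theta$ equals $P_\theta$ if and only if its support is $\Omega$ and $\log P$ agrees on $\Omega$ with an additive function.

*Proof.* This is well known. Necessity follows from the infinite slope of $-t\log t$ at zero and from Lagrange multipliers. Conversely, under the stated condition every $Q\in\Pi_\theta$ satisfies $H(Q)+I(Q\|P)=-\mathsf E_Q\log P=H(P)$. □

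**Definition.** An instance of QUERY consists of a solvable $\theta$ and two assignments $A,E$ of values to some variables, with $P_\theta(E)>0$. It is promised that $P_\theta(A\mid E)$ is at least $2/3$ or at most $1/3$, and one must decide which.

Recall that $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$ is the class of languages decidable in polynomial time with an exact counting oracle or, equivalently, a majority oracle. Our reductions map a word $w$, assumed to have length $|w|\ge2$, to a single instance satisfying the promise.

## 3. CASCADES

We first bring computations into a form that entropy maximization can carry out.

**Definition.** A *cascade* of size $n$ is a sequence of $m\le n$ assignments
$$\lambda_t:=\tfrac12\log\frac{A_t}{B_t},\qquad t=1,\dots,m,$$
where $A_t$ and $B_t$ are nonempty sums of terms $\exp(k_1\lambda_1+\dots+k_{t-1}\lambda_{t-1})$ with integers $|k_s|\le n$. The terms, possibly repeated, are listed by a Boolean circuit of size at most $n$. Given $t$, a side ($A$ or $B$) and a string $y$ of a fixed length at most $n$, the circuit either rejects or returns the coefficients of one term.

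A *run* is a vector satisfying each assignment with error at most $2^{-n}$. We require that $|\lambda_t|\le n$ in every run.

A family of cascades is *narrow* if one constant bounds the length of $y$, the coefficients and, for each $t$, the number of variables among $\lambda_1,\dots,\lambda_t$ used after step $t$.

**Lemma 2.** Let $\mathcal L\in\mathrm P^{\#\mathrm P}$. From a word $w$ one can construct in polynomial time a cascade in all of whose runs $\lambda_m\ge|w|+1$ if $w\in\mathcal L$, and $\lambda_m\le-|w|-1$ otherwise. If $\mathcal L\in\mathrm P$, the cascades can be made narrow, with an absolute constant, and constructed in logarithmic space.

*Proof.* Taking one term for $A_t$ and $B_t=1$, we can compute half of an integer linear form. Another available assignment is the odd function
$$\varphi(\lambda)=\tfrac12\log\frac{3e^{8\lambda}+e^{-8\lambda}}{e^{8\lambda}+3e^{-8\lambda}}=\operatorname{artanh}\bigl(\tfrac12\tanh8\lambda\bigr).$$
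Since $\tanh z\ge\frac34\min(z,1)$ for $z\ge0$,
$$\min(3\lambda,3/8)\le\varphi(\lambda)<0.55\qquad(\lambda\ge0).\tag{1}$$
In both constructions $n$ is a sufficiently large polynomial in $|w|$.

*The general case.* We may assume that the machine asks exactly $\ell$ majority questions, where $\ell$ is polynomial in $|w|$, and that the last answer is its output. Let $\beta_1,\dots,\beta_\ell\in\{\pm1\}$ be the true answers. After hypothetical answers $\sigma\in\{\pm1\}^{i-1}$, the $i$-th question compares the numbers $M_i^+(\sigma)$ and $M_i^-(\sigma)$ of strings of length $\ell$ accepted and rejected by a polynomial time predicate. By the usual padding, these numbers are positive and distinct.

Suppose that variables $s_1,\dots,s_{i-1}$ with $\beta_js_j\ge1/4$ have been computed. Assign
$$g:=\tfrac12\log\frac{\sum_\sigma M_i^+(\sigma)\,e^{6\ell\langle\sigma,s\rangle}}{\sum_\sigma M_i^-(\sigma)\,e^{6\ell\langle\sigma,s\rangle}} .$$
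Divide both sums by the exponential belonging to the true answers. The other $\sigma$ then contribute at most $4^\ell e^{-3\ell}<1/2$ to each sum. The remaining terms are distinct integers between $1$ and $2^\ell$. Hence the right side has sign $\beta_i$ and modulus at least $2^{-\ell-2}$, and in a run $2^{-\ell-3}\le\beta_ig\le\ell$.

By (1), an application of $\varphi$ in a run keeps the sign and turns a modulus $z\ge2^{-\ell-3}$ into one of at least $\min(2z,1/4)$. After $\ell+1$ applications we obtain $s_i$. Finally put $\lambda_m:=4(|w|+2)s_\ell$.

*The narrow case.* By [10] it suffices to evaluate a circuit of $\ell$ nodes, each a constant or a NAND gate. Let $\beta_1,\dots,\beta_\ell\in\{\pm1\}$ be their values.

On $[1/4,\infty)$ we have $1/2<\varphi<0.55$ and $0<\varphi'<1/2$, so $\varphi$ has a fixed point $\gamma>1/2$. In a run, $3\ell+10$ applications of $\varphi$ turn any $z$ with $1/4\le|z|\le2$ into $\gamma\operatorname{sign}z$, with error at most $\eta=2^{-3\ell-8}$. Call this *restoring* $z$. The constant $\gamma$ is obtained by restoring $\frac12\log2$.

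As in [19], the known values are stored in a single number $Y_i=\gamma\sum_{j\le i}4^{j-i}\beta_j$. It satisfies
$$\tfrac13<\beta_iY_i<1,\qquad Y_i=\gamma\beta_i+Y_{i-1}/4,\qquad Y_{i-1}=4(Y_i-\gamma\beta_i).$$
To read an earlier value, keep $Y_i$ and, starting from it, alternately restore and apply the last formula. The NAND of $\beta_j$ and $\beta_k$ is obtained by restoring $\gamma-\gamma\beta_j-\gamma\beta_k$, and is stored by the middle formula.

The stored number always has error at most $2\eta$. During reading, the error stays below $4^{\ell+1}\eta<1/12$, so every restoration is correct. At the end, add up $2|w|+4$ copies of $\gamma\beta_\ell$, one at a time. Only a bounded number of variables is in use at any moment, and the sequence of assignments can be generated with a few counters. □

## 4. CASCADES AND MAXIMUM ENTROPY

The next lemma makes the Lagrange multipliers of an entropy problem perform a run. Each assignment is given much less probability than the preceding one, so that it barely affects the earlier multipliers.

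**Lemma 3.** From a cascade of size $n$ one can construct in polynomial time a NAND circuit $\Gamma$ and a distribution $\pi$ as follows. The circuit has an input vector $\xi$, outputs $a,b_{t,i},c_{t,i}$, and two further distinguished nodes $e,v$. The distribution $\pi$ is defined on the outputs, and its two-dimensional probabilities are explicit multiples of $1/16$. For every set $\mathcal E$ of pairs of outputs that includes all pairs containing $a$, there is a positive distribution $Q$ of $\xi$ such that:

(i) $\log Q$ is a sum of functions of the pairs in $\mathcal E$, each bounded by a polynomial in $n$;

(ii) each pair in $\mathcal E$ has the same distribution under $Q$ as under $\pi$;

(iii) $Q$ is constant on each of the equally large nonempty sets $\{e=1,v=1\}$ and $\{e=1,v=0\}$, and the logarithm of the ratio of these constants is within $1$ of $2\lambda_m$ for some run $\lambda$.

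For narrow cascades the construction takes logarithmic space, and $\Gamma$ can be evaluated node by node while keeping a bounded number of values, including $a,e,v$.

*Proof. The outputs.* Let $r\ge1$ be the least bound on the moduli of the coefficients. The indices of the outputs range over $t\le m$ and $i\in\mathbb Z_r$. Put
$$f_t=a\sum_i(b_{t,i}-c_{t,i}).$$
Every integer vector in $[-r,r]^m$ can be *encoded* as a value of $f$, by setting $a=1$ and writing its positive and negative parts in unary.

Under $\pi$ the bits $b_{t,i}$ are uniform and independent. Independently of them, one of three cases occurs:

- with probability $1/2$, $a=0$ and the $c_{t,i}$ are new uniform independent bits;
- with probability $1/4$, $a=1$ and $c_{t,i}=b_{t,i}$ for all $t,i$;
- with probability $1/4$, $a=1$ and $c_{t,i}=b_{t,i+1}$ for all $t,i$.

Thus $f=0$ on the support of $\pi$. Conversely, every multilinear polynomial of degree at most two that vanishes on this support is a linear combination of the $f_t$. Indeed, by the first case it is $a$ times an affine function of $b,c$. By the other two cases, this function has no constant term, and the coefficient of $c_{t,i}$ is opposite to those of both $b_{t,i}$ and $b_{t,i+1}$.

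Among the outputs and the products of pairs in $\mathcal E$, choose a maximal family that, together with $1$, is linearly independent on the support of $\pi$. Subtract the $\pi$-means and call the resulting vector $h$. Every function of a pair in $\mathcal E$ is then a linear combination of $1$ and the components of $f$ and $h$. The covariance matrix of $h$ under $\pi$ is positive definite, and its entries are multiples of $1/256$ of modulus at most $1$. If $d$ is its order, its least eigenvalue is therefore at least $\kappa=(256d)^{-d}$.

*The circuit.* The input consists of $m+1$ groups of $p$ bits, a bit $v$ selecting a side, a string $y$, and bits for sampling $\pi$. The *level* is the number of initial groups consisting only of ones. The outputs are defined as follows.

- At level $0$ they are sampled from $\pi$.
- At level $t\in\{1,\dots,m\}$, they encode $(k_1,\dots,k_{t-1},-1,0,\dots,0)$ if $(t,v,y)$ gives a term of $A_t$ with coefficients $k_s$. For a term of $B_t$, the entry $-1$ is replaced by $+1$. On rejection they encode zero.
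- At level $m+1$ they encode $(0,\dots,0,2v-1)$. The node $e$ indicates this level.

For a narrow cascade, process the groups in order. It suffices to keep $a,e,v,y$, the case of $\pi$, a few flags describing the level, and $2r$ bits for each variable still in use. The outputs with index $t$ are produced after the last use of $\lambda_t$.

*The multipliers.* Put $\varepsilon=2^{-p}$ and $\rho=2^{-n-2}/d$. With expectation over uniform $\xi$, let $(\lambda,\mu)$ minimize
$$\Psi(\lambda,\mu)=\mathsf E\exp\bigl(\langle\lambda,f\rangle+\langle\mu,h\rangle\bigr)$$
on the compact set $|\lambda_t|\le n+1$, $\|\mu\|\le\rho$. On this set $|\langle\mu,h\rangle|\le2^{-n-2}$, and the exponential lies between $1/C$ and $C$, where $C=\exp(n^2(n+1)+1)$. Choose $p$, polynomial in $n$, so that
$$\varepsilon<\frac{\kappa\rho^2}{4C}\qquad\text{and}\qquad\varepsilon<\frac{2^{-2n-2}}{nC^2}.\tag{2}$$

Level $0$ has probability $1-\varepsilon$. Since $\mathsf E_\pi h=0$ and $z(e^z-1)\ge z^2/2$ for $|z|\le1$,
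$$\langle\mu,\nabla_\mu\Psi\rangle\ge\tfrac14\kappa\|\mu\|^2-\varepsilon C .$$
By (2) this is positive when $\|\mu\|=\rho$. Hence $\|\mu\|<\rho$ at the minimum.

We show by induction that $\lambda$ is a run. Suppose that $\lambda_1,\dots,\lambda_{t-1}$ begin a run, and put $\tau=\frac12\log(A_t/B_t)$. Then $|\tau|\le n$. Each term at level $t$ has probability $\omega_t=\varepsilon^t(1-\varepsilon)2^{-|y|-1}\ge\varepsilon^t2^{-n-2}$. Lower levels have $f_t=0$, and higher levels have total probability $\varepsilon^{t+1}$. Therefore
$$\Bigl|\frac{\partial\Psi}{\partial\lambda_t}-\omega_t\bigl(\tilde B_te^{\lambda_t}-\tilde A_te^{-\lambda_t}\bigr)\Bigr|\le\varepsilon^{t+1}nC,$$
where a tilde means that each term is multiplied by its factor $e^{\langle\mu,h\rangle}$.

The inner bracket equals $2(\tilde A_t\tilde B_t)^{1/2}\sinh(\lambda_t-\tilde\tau)$, where $\tilde\tau=\frac12\log(\tilde A_t/\tilde B_t)$. Here $|\tilde\tau-\tau|\le2^{-n-2}$ and $(\tilde A_t\tilde B_t)^{1/2}\ge1/C$. If $|\lambda_t-\tau|>2^{-n}$, the bracket has modulus at least $2^{-n}/C$, and by (2) the derivative has the sign of $\lambda_t-\tau$. Moving $\lambda_t$ towards $\tau$ would then decrease $\Psi$. This completes the induction.

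In particular $|\lambda_t|\le n$ for all $t$, so the minimum is interior and the gradient vanishes. Let $Q$ be proportional to $\exp(\langle\lambda,f\rangle+\langle\mu,h\rangle)$. Then $f$ and $h$ have mean zero under $Q$, as they do under $\pi$, which gives (ii). Properties (i) and (iii) follow from the formula for $Q$. □

## 5. HARD MARGINAL PROBLEMS

The *graph* of a circuit joins each gate to its operands, and the two operands to each other. We allow NAND gates and copy gates.

Tables on the edges of this graph can enforce the gates. The quadratic $xy-2xz-2yz+3z$ is a nonnegative integer on $\{0,1\}^3$ and vanishes exactly when $z=xy$. Replacing $z$ by $1-z$ gives such a *penalty* for NAND, and $(x-z)^2$ is one for a copy. The mean of a penalty is determined by the edge tables. So if one distribution respects all gates, so does every distribution with the same edge tables.

The edge tables of $\Gamma$ under $Q$ are unknown to us. We therefore replace $\Gamma$ by a circuit $\Gamma'$ that executes the protocol of [1], with multiplication as in [6].

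Take distinct nonzero elements $\alpha_1,\dots,\alpha_9$ of the field $\mathbb F_{16}$, one for each of nine *parties*. Choose $\nu_i$ such that $q(0)=\sum_i\nu_iq(\alpha_i)$ for all polynomials $q$ of degree at most $8$. For every node $g$ of $\Gamma$, party $i$ forms a polynomial $q_{g,i}$ of degree at most $4$, and we put $p_g=\sum_iq_{g,i}$. The four nonconstant coefficients of $q_{g,i}$ are new inputs of $\Gamma'$. The constant term is defined as follows.

- If $g$ is an input, $q_{g,i}(0)$ is a new input bit. The value of $g$ is the sum of these nine bits modulo $2$.
- If $g$ is the NAND of $g'$ and $g''$, then $q_{g,i}(0)=\nu_i\bigl(1+p_{g'}(\alpha_i)p_{g''}(\alpha_i)\bigr)$.

By induction, $p_g(0)$ is the value of $g$.

The circuit $\Gamma'$ consists of *modules* of bounded size, connected by one-bit *links*. For each $g$, party $i$ has one module computing the values $q_{g,i}(\alpha_j)$, and one adding the values $q_{g,j}(\alpha_i)$ to obtain its *share* $p_g(\alpha_i)$. For each pair $\{g,g'\}\in\mathcal E$ there are two *opening modules*, which compute $p_g(0)$ and $p_{g'}(0)$ from the nine shares. We add to the graph of $\Gamma'$ an edge joining these two results. Four last modules compute the indicators
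$$\begin{aligned}X_1&=[\,p_e(\alpha_i)=p_v(\alpha_i)=1\text{ for }i=1,2\,],&X_3&=[\,p_e(\alpha_5)=1\,],\\X_2&=[\,p_e(\alpha_i)=p_v(\alpha_i)=1\text{ for }i=3,4\,],&X_4&=[\,p_v(\alpha_5)=1\,].\end{aligned}$$

We also need a *planar version* of $\Gamma'$. Let all branching occur at copy gates. Draw the modules as disjoint discs and the links as curves outside them. Place the two opening modules of a pair side by side, with their added edge uncrossed. Replace every crossing, inside or outside a disc, by the planar crossover computing $x\oplus(x\oplus y)$ and $y\oplus(x\oplus y)$, with four NAND gates for each $\oplus$ (see [12]). Finally, insert a copy gate on both wires entering each NAND gate. That gate has degree at most three, so the edge between the two copies can be drawn beside it, and the graph is planar. A new node inside a disc is a function of the inputs of that module, and a new node outside is a function of two links.

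In both versions, the configurations respecting all gates correspond bijectively to the inputs of $\Gamma'$. Let $P$ be the distribution of the nodes when $\xi$ has distribution $Q$ and the inputs of $\Gamma'$ are uniform given $\xi$.

**Lemma 4.** The distribution $P$ has the following properties.

(i) On its support, $\log P$ is a sum of functions of the edges of the graph of $\Gamma'$.

(ii) The table of two nodes can be computed without knowing $Q$ if the nodes are adjacent, or if $\mathcal E$ contains all pairs of outputs. Its entries are multiples of $1/D$ for an absolute constant $D$. The computation takes polynomial time, and logarithmic space in the version without crossovers.

(iii) The event $X_1=X_2=X_3=1$ has positive probability, and $P(X_4=1\mid X_1=X_2=X_3=1)=Q(v=1\mid e=1)$.

*Proof.* Every $\xi$ corresponds to equally many inputs of $\Gamma'$, so (i) follows from Lemma 3(i).

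Fix a set $T$ of four parties and a party $j_0\notin T$. Let $U$ be the following list, taken over all nodes $g$ of $\Gamma$ and all $i\in T$:

- the inputs of $\Gamma'$ used in forming $q_{g,i}$;
- the values $q_{g,j}(\alpha_i)$ for $j\notin T\cup\{j_0\}$;
- the shares $p_g(\alpha_i)$.

We claim that $U$ is uniform and independent of $\xi$. Four of nine bits with a given sum are uniform. Now process the nodes in order. Whatever the constant term of $q_{g,j}$, its four new coefficients correspond bijectively to its values at the four points $\alpha_i$, $i\in T$. For $j\notin T$ these values are thus uniform given everything generated earlier. Taking $j_0$ last shows the same for the shares, which proves the claim.

Every quantity in a module of a party in $T$ is an explicit function of a bounded number of entries of $U$. Indeed, $q_{g,i}$ for $i\in T$ is determined by its new inputs and at most two shares, and $q_{g,j_0}(\alpha_i)$ is found by subtraction. Every node of an opening module for $g$ is a function of $p_g$, which is determined by the value of $g$ and its four shares in $U$.

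A node outside the opening modules involves at most two parties. For any two nodes we can therefore choose $T$ so that they are explicit functions of boundedly many entries of $U$ and of at most two outputs of $\Gamma$. Under either hypothesis of (ii), these outputs lie in a pair from $\mathcal E$, whose distribution is given by $\pi$. This proves (ii).

For (iii), take $T=\{1,2,3,4\}$. The event $X_1=X_2=1$ has positive probability and is independent of $\xi$. On this event, $p_e-1$ and $p_v-1$ vanish at $\alpha_1,\dots,\alpha_4$. Each of them therefore vanishes at $\alpha_5$ exactly when it vanishes at $0$, so $X_3=e$ and $X_4=v$. □

A *minor model* of $G'$ in $G$ assigns disjoint connected sets of vertices of $G$ to the vertices of $G'$, so that adjacent vertices receive adjacent sets. Graphs are assumed to have no isolated vertices.

**Theorem 1.** For every $\mathcal L\in\mathrm P^{\#\mathrm P}$, a planar graph $G_w$ with the following property can be computed from $w$ in polynomial time. Given $w$, any graph $G$ and a minor model of $G_w$ in $G$, one can construct in polynomial time a solvable system $\theta$ of binary tables, one on each edge of $G$, with all entries multiples of $1/D$, such that
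$$P_\theta(X_4=1\mid X_1=X_2=X_3=1)\ \begin{cases}\ge1-2^{-|w|}&\text{if }w\in\mathcal L,\\ \le2^{-|w|}&\text{otherwise.}\end{cases}\tag{3}$$

*Proof.* Apply Lemmas 2 and 3, with $\mathcal E$ containing all pairs. Let $G_w$ be the graph of the planar version of $\Gamma'$. Extend $P$ to $G$ by copying each node to all vertices of its connected set and setting the unused vertices to zero. Let $\theta$ consist of the edge tables of this distribution, which are computable by Lemma 4(ii).

These tables force the copies, the zeros and the gates. Hence every member of $\Pi_\theta$ is concentrated on the support of $P$, and Lemmas 1 and 4(i) give $P_\theta=P$. By Lemmas 2, 3(iii) and 4(iii), the conditional odds in favour of the correct answer are at least $e^{2|w|+1}$. □

**Corollary 1.** QUERY is $\mathrm P^{\#\mathrm P}$-hard for binary variables when $\theta$ consists of all two-dimensional marginals. With a randomized polynomial time reduction, the system in Theorem 1 can be placed on any given graph whose treewidth is at least a certain polynomial in $|w|$, depending only on $\mathcal L$.

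*Proof.* For the first claim, take the complete graph on the vertices of $G_w$. For the second, a planar graph on $k$ vertices has a minor model, computable in polynomial time, in a square grid of side $O(k)$; see [4], where grid minors are applied to inference. By [5], for some absolute $\delta>0$, a randomized polynomial time algorithm finds a grid minor of side at least a constant times $t^\delta$ in any graph of treewidth $t$. □

**Corollary 2.** Consider the following task. The input is the system of all two-dimensional marginals, assumed rational, of a strictly positive distribution on $\{0,1\}^N$ proportional to $\exp\sum_{i\le j}J_{ij}x_ix_j$. The output is all the $J_{ij}$, each with error at most $N^{-2}$. Every language in $\mathrm P^{\#\mathrm P}$ is decidable in polynomial time with one call to this task.

*Proof.* Take $\theta$ and $P=P_\theta$ for the complete graph on the vertices of $G_w$. Mix each table with the uniform one, giving the latter weight $\eta$. The new system has a strictly positive solution, so by Lemma 1 its maximum entropy solution $P'$ has the required form. By concavity, $H(P')\ge(1-\eta)H(P)$.

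Each penalty has mean at most $3\eta$ under $P'$. Hence $P'$ gives mass at most $3N\eta$ to the complement of the support of $P$. Let $P''$ be $P'$ conditioned on that support. The grouping rule for entropy and the bound in Lemma 3(i) give, respectively,
$$H(P'')\ge H(P)-N^{O(1)}\sqrt\eta,\qquad-\mathsf E_{P''}\log P\le H(P)+N^{O(1)}\eta .$$
Thus $I(P''\|P)\le N^{O(1)}\sqrt\eta$, and Pinsker's inequality yields $|P'(x)-P(x)|\le N^{O(1)}\eta^{1/4}$. The positive values of $P$ are at least $2^{-N^{O(1)}}$. For a suitable $\eta=2^{-N^{O(1)}}$ we therefore have $|\log(P'/P)|\le1$ on the support of $P$.

Evaluate $\Gamma'$ on two inputs of level $m+1$, one with $v=1$ and one with $v=0$, obtaining cells $x^+$ and $x^-$. The number $\log(P(x^+)/P(x^-))$ has modulus at least $5$, and its sign decides whether $w\in\mathcal L$. The approximate parameters of $P'$ give this number with error at most $3$. □

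**Theorem 2.** There is an absolute constant $k_0$ such that QUERY is P-hard under logarithmic space reductions for binary two-dimensional tables with entries multiples of $1/D$, supplied with a cover whose sets have at most $k_0$ variables.

*Proof.* Use a narrow cascade, let $\mathcal E$ consist of the pairs containing $a$, and take $\Gamma'$ without crossovers. Let $\theta$ consist of its edge tables. As in Theorem 1, $P_\theta=P$ and (3) holds.

Attach to each node of $\Gamma$ the modules of the parties for that node. Attach both opening modules of a pair $\{a,g\}$ to $g$. For step $j$ of the evaluation in Lemma 3, let $R_j$ contain the variables attached to the current node and to the nodes kept up to that step, together with the four last modules. These sets have bounded size and contain every edge. Each variable occurs in consecutive sets, so they form a cover. All the constructions take logarithmic space. □

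*Remark.* The evidence in (3) has exponentially small probability. A distribution may therefore be close to $P_\theta$ in $I$-divergence and still answer the query wrongly. This is why Theorem 1 does not conflict with the use of approximate counting in [20].

## 6. RELATIVE ACCURACY AND DECOMPOSABLE DISTRIBUTIONS

We turn to the upper bounds. From now on $\theta$ is arbitrary, and the notation of Sections 3–5 is no longer in use.

Let $D_\theta$ be a common denominator of the tables. For a cell $x$, let $c(x)$ be the integer vector with coordinates $D_\theta\bigl([x_{S_k}=z]-P_{S_k}(z)\bigr)$, indexed by the table entries. Then $Q\in\Pi_\theta$ exactly when $\mathsf E_Qc=0$.

Suppose that $\theta$ is solvable, and let $\Omega$ be as in Lemma 1. Keep a maximal set of coordinates that are linearly independent on $\Omega$, so that $c(\Omega)$ spans $\mathbb R^d$. If $d=0$, then $P_\theta$ is uniform on $\Omega$ and no fitting is needed, so assume $d\ge1$. By Lemma 1, $P_\theta$ is proportional on $\Omega$ to $e^{\langle\lambda^*,c(x)\rangle}$, where $\lambda^*$ minimizes
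$$\Phi(\lambda)=\sum_{x\in\Omega}e^{\langle\lambda,c(x)\rangle}.$$
This function is strictly convex and has a minimum, so it has a unique minimum on every affine subspace.

Put $\Delta=|\mathbf X|(dD_\theta)^d$. This number has polynomial length. It bounds $d$, $|\Omega|$, the norms $\|c(x)\|$ and all minors of the matrix with columns $c(x)$, $x\in\Omega$.

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector $u$ of a subspace is a sum of elementary vectors that *conform* to it, meaning that their nonzero entries have the signs of the corresponding entries of $u$ [17]. In the row space and in the kernel of our matrix, Cramer's rule bounds the ratios of nonzero entries of an elementary vector by $\Delta$.

Since $\Phi(\lambda^*)\le\Phi(0)$, we have $\langle\lambda^*,c(x)\rangle\le\log|\Omega|$ on $\Omega$. Decomposing the kernel vector $P_\theta$ shows that each $x\in\Omega$ occurs in a nonnegative elementary dependence among at most $d+1$ columns. Hence $\langle\lambda^*,c(x)\rangle\ge-d\Delta\log|\Omega|\ge-\Delta^3$. Another use of Cramer's rule gives
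$$\|\lambda\|\le\Delta^7\quad\text{whenever}\quad\max_{x\in\Omega}|\langle\lambda-\lambda^*,c(x)\rangle|\le1.\tag{4}$$

These bounds allow doubly exponentially small probabilities, which would not be controlled by minimizing $\Phi$ to polynomially many digits. We shall instead fix one cell at a time, in the manner of Tardos [23]. The following proximity lemma, of the kind used in [8], shows that an error on a large cell does little harm to the small ones.

**Lemma 5.** Let $x_1,\dots,x_i\in\Omega$, and let $L$ be the span of $c(x_1),\dots,c(x_i)$. If $\lambda$ minimizes $\Phi$ on $\lambda+L^\perp$ and $\lambda'$ minimizes it on $\lambda'+L^\perp$, then
$$|\langle\lambda'-\lambda,c(x)\rangle|\le\Delta\sum_{j\le i}|\langle\lambda'-\lambda,c(x_j)\rangle|\qquad(x\in\Omega).$$

*Proof.* Write $u(x)=\langle\lambda'-\lambda,c(x)\rangle$ as a sum of conforming elementary vectors of the row space. Suppose that one of them, $s(x)=\langle\mu,c(x)\rangle$, vanishes at all the $x_j$. Then $\mu\in L^\perp$, and stationarity at both points gives
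$$\sum_{x\in\Omega}s(x)\bigl(e^{\langle\lambda',c(x)\rangle}-e^{\langle\lambda,c(x)\rangle}\bigr)=0 .$$
This is impossible, because every term with $s(x)\ne0$ is positive. So each summand $s$ satisfies $|s(x)|\le\Delta\sum_j|s(x_j)|$. Add these inequalities and use conformity. □

**Definition.** A *scan* receives a rational $\lambda$, a proper rational subspace $L\subset\mathbb R^d$ and an accuracy $2^{-p}$. It returns a cell $\hat x$ maximizing $\langle\lambda,c(x)\rangle$ among the $x\in\Omega$ with $c(x)\notin L$. It also returns, with error at most $2^{-p}$, the vector
$$g=\sum_{x\in\Omega}e^{\langle\lambda,c(x)-c(\hat x)\rangle}c^\perp(x),\tag{5}$$
where $c^\perp$ is the orthogonal projection of $c$ onto $L^\perp$.

**Lemma 6.** The following can be done in polynomial time with a $\#\mathrm P$ oracle, and also without an oracle in time polynomial in the input and $\|\zeta\|$ when a cover $\zeta$ is given. The number $p$ is counted in unary.

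(i) Decide solvability, and find the $d$ coordinates and a polynomial time membership test for $\Omega$.

(ii) Perform a scan.

(iii) Decide whether a partial assignment has an extension in $\Omega$, and if so compute the logarithm of the sum of $e^{\langle\lambda,c(x)\rangle}$ over these extensions, with error at most $2^{-p}$.

*Proof. With an oracle.* Membership in $\Omega$ is an NP property, certified by a nonnegative elementary dependence among the original vectors $c$. So the oracle decides solvability and lets us construct greedily a basis of the span of $c(\Omega)$, in the original coordinates.

A cell belongs to $\Omega$ exactly when $c(x)$ lies in this span. Indeed, adding a large multiple of the relation $\mathsf E_{P_\theta}c=0$ then writes $-c(x)$ as a nonnegative combination of $c(\Omega)$. This proves (i).

The cell $\hat x$ is found by binary search. Every nonzero term of (5) has a nonpositive exponent, so it can be rounded in polynomial time to polynomially many binary places. Each coordinate of the sum of the rounded terms is, after scaling, a difference of two $\#\mathrm P$ values. Part (iii) is done in the same way, after division by the largest term.

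*With a cover.* Distributions on the $R_j$ that agree on intersections are the marginals of a decomposable distribution [9, Lemma 1]. Linear programming therefore decides solvability and finds the set $\Omega_j$ of entries of the $j$-th table that can be positive. Averaging gives tables positive on all these entries, and their decomposable extension shows that
$$\Omega=\{x:\ x_{R_j}\in\Omega_j\text{ for all }j\}.$$

Order $\Omega$ by $\langle\lambda,c(x)\rangle$, breaking ties lexicographically. For an extendable assignment $z$ to a set $R_j$ or $Z_j$, let $x[z]$ be its best extension, and let $W(z)$ be the sum of $e^{\langle\lambda,c(x)\rangle}$ over its extensions. Both are computed by propagation in the junction tree. The sums involve no subtraction, so floating point numbers with mantissas and exponents of polynomial length give the required relative accuracy. The same propagation proves (iii).

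For $x\in\Omega$ we claim that
$$c(x)=\sum_{j=1}^Jc\bigl(x[x_{R_j}]\bigr)-\sum_{j=2}^Jc\bigl(x[x_{Z_j}]\bigr).\tag{6}$$
Write $c$ as a sum of local terms, one for each $R_j$. Given the values on a separator $Z_j$, the two sides of the corresponding tree edge are optimized independently. Thus $c(x[x_{Z_j}])$ is the sum of two contributions, one from each optimized side. Likewise, $c(x[x_{R_j}])$ is the $j$-th local term at $x$ plus the contributions of the far sides of the incident edges. All these contributions cancel in (6), which proves the claim.

By (6), the vectors $c(x[z])$ span the same space as $c(\Omega)$, which completes (i). If $c(x)\notin L$, then some cell on the right of (6) also has its vector outside $L$, and that cell is at least as good as $x$. Hence $\hat x$ is found among the $x[z]$, much as the second most probable configuration is found in [14].

Finally, project (6), multiply by the weight of $x$ and sum over $\Omega$. This gives
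$$g=\sum_z\pm\,W(z)\,e^{-\langle\lambda,c(\hat x)\rangle}\,c^\perp(x[z]),$$
with plus signs for the sets $R_j$ and minus signs for the $Z_j$. Whenever $c^\perp(x[z])\ne0$, its coefficient has modulus at most $|\Omega|$. Relative accuracy in $W(z)$ therefore gives the required absolute accuracy in $g$. □

## 7. AN ALGORITHM FOR KNOWLEDGE INTEGRATION

**Algorithm.**

*Input.* A system $\theta$, a positive integer $b$, and either a cover or access to a $\#\mathrm P$ oracle.

*Output.* A description of $\Omega$ and an additive function $u$ approximating $\log P_\theta$ on $\Omega$.

I. *Initial phase.* Apply Lemma 6(i), and stop if $\theta$ is not solvable. Put $R=\Delta^8$ and $\eta=2^{-2b-11}\Delta^{-14}$.

II. *Iterative phase.* For $i=1,\dots,d$, let $L_i$ be the span of $c(x_1),\dots,c(x_{i-1})$, and put
$$\mathcal A_i=\{\lambda:\ \langle\lambda,c(x_j)\rangle=\ell_j\text{ for }j<i\}.$$

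(a) By the ellipsoid method, find $\lambda\in\mathcal A_i$ with $\|\lambda\|\le R$ for which the vector (5), taken with $L=L_i$, satisfies $\|g\|\le3\eta$.

(b) Let $x_i$ be the cell returned by the scan at this point. Let $\ell_i$ be $\langle\lambda,c(x_i)\rangle$ rounded to a multiple of $\eta$.

III. *Final phase.* Let $\lambda$ be the only point of $\mathcal A_{d+1}$. Return $u(x)=\langle\lambda,c(x)\rangle-\log\Phi(\lambda)$, with the last term computed to within $2^{-b-2}$.

**Theorem 3.** For every solvable system $\theta$ of rational tables, the algorithm finds the support $\Omega$ of $P_\theta$ and an additive function $u$ such that
$$|u(x)-\log P_\theta(x)|\le2^{-b}\qquad\text{for all }x\in\Omega .$$
With a $\#\mathrm P$ oracle, it runs in time polynomial in $b$ and the length of $\theta$. Given a cover $\zeta$, it needs no oracle and runs in time polynomial in these quantities and $\|\zeta\|$. Within the same bounds one can decide, for a partial assignment $E$, whether $P_\theta(E)>0$, and if so compute $\log P_\theta(E)$ with error at most $2^{-b}$.

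*Proof.* Let $\lambda^{(i)}$ minimize $\Phi$ on $\mathcal A_i$, so that $\lambda^{(1)}=\lambda^*$. We prove by induction that round $i$ can be performed and that
$$|\langle\lambda^{(i+1)}-\lambda^{(i)},c(x)\rangle|\le2^{-b-2}/\Delta\qquad(x\in\Omega).\tag{7}$$
The earlier instances of (7), together with (4), give $\|\lambda^{(i)}\|\le\Delta^7$.

The terms of $\Phi$ with $c(x)\in L_i$ are constant on $\mathcal A_i$. Hence $\lambda^{(i)}$ also minimizes on $\mathcal A_i$ the convex function
$$F(\lambda)=\log\sum_{x\in\Omega,\ c(x)\notin L_i}e^{\langle\lambda,c(x)\rangle}.$$
Denote the minimum by $F^*$, and take derivatives along $\mathcal A_i$. The Hessian of $F$ has norm at most $\Delta^2$, and $g=\sigma\nabla F$ with $1\le\sigma\le\Delta$.

*Step (a).* Let $B$ be the ball in $\mathcal A_i$ with centre $\lambda^{(i)}$ and radius $\eta/(2\Delta^3)$. A point of norm greater than $R$ is separated from $B$ trivially. At any other point $\lambda\in\mathcal A_i$, compute an approximation $\tilde g$ to $g$ with error at most $\eta^2/(16\Delta^4R)$, and accept if $\|\tilde g\|\le2\eta$. An accepted point satisfies (a).

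At a rejected point $\|\nabla F\|\ge\eta/\Delta$, so the Hessian bound gives $F(\lambda)-F^*\ge\eta^2/(2\Delta^4)$. For $\mu\in B$ it gives $F(\mu)-F^*\le\eta^2/(8\Delta^4)$. By convexity,
$$\langle g,\lambda-\mu\rangle\ge F(\lambda)-F(\mu)\ge\eta^2/(4\Delta^4).$$
Since $\|\lambda-\mu\|\le2R$, also $\langle\tilde g,\lambda-\mu\rangle>0$. Thus every point that is not accepted comes with a hyperplane separating it from $B$.

The ellipsoid method [7, Theorem 3.2.1], with rational numbers of polynomial length, would after polynomially many such cuts enclose $B$ in an ellipsoid of smaller volume than $B$. It must therefore meet an accepted point earlier. The rounding in (b) keeps the lengths of the numbers from growing between rounds.

*Step (b).* At the accepted point, convexity gives $F(\lambda)-F^*\le\delta$, where $\delta=6\eta R\le2^{-2b-8}\Delta^{-6}$. Let $Q$ and $Q^*$ be the distributions proportional to the terms in the sum defining $F$, at $\lambda$ and at $\lambda^{(i)}$ respectively. Stationarity at $\lambda^{(i)}$ gives $I(Q^*\|Q)=F(\lambda)-F^*$. By Pinsker's inequality, $|Q(x_i)-Q^*(x_i)|\le\sqrt\delta$.

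The cell $x_i$ has the largest $Q$-probability, so $Q(x_i)\ge1/\Delta$. Consequently
$$|\langle\lambda-\lambda^{(i)},c(x_i)\rangle|=\Bigl|\log\frac{Q(x_i)}{Q^*(x_i)}+F(\lambda)-F^*\Bigr|\le2\Delta\sqrt\delta+\delta .$$
After rounding, $|\ell_i-\langle\lambda^{(i)},c(x_i)\rangle|\le4\Delta\sqrt\delta$.

Both $\lambda^{(i)}$ and $\lambda^{(i+1)}$ minimize $\Phi$ along $L_{i+1}^\perp$, and they agree on $c(x_1),\dots,c(x_{i-1})$. Lemma 5 bounds the left side of (7) by $4\Delta^2\sqrt\delta\le2^{-b-2}/\Delta$, which completes the induction.

Summing (7) over the $d\le\Delta$ rounds shows that the final $\lambda$ gives every exponent with error at most $2^{-b-2}$. The same bound then holds for the logarithm of the sum over any nonempty set of cells in $\Omega$. Computing the required logarithms by Lemma 6(iii), each to within $2^{-b-2}$, proves both accuracy claims. □

**Corollary 3.** QUERY is $\mathrm P^{\#\mathrm P}$-complete, already for all two-dimensional marginals of binary variables. For binary variables with a given cover whose sets have at most $k$ variables, it is P-complete for every fixed $k\ge k_0$. The task in Corollary 2 can be solved in polynomial time with a $\#\mathrm P$ oracle.

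*Proof.* Combine Theorem 3 with Corollary 1 and Theorem 2. For the last claim, each $J_{ij}$ is an alternating sum of at most four values of $\log P_\theta$. □

*Remark.* Theorem 3 concerns approximation to any prescribed number of digits. It does not decide whether a probability is exactly equal to a given threshold.
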